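# Revenue-Optimal Bandit Mechanisms With Private Histories of Known Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform repeatedly displays one of $K$ items, each owned by a seller. Conversion rates have independent Beta priors, and every seller holds a private history of publicly known length. A seller keeps a known margin on each sale. She can misreport both her history and the outcomes of her displays. We find the exact revenue-optimal mechanism under geometric discounting, for any number of sellers. It runs the Gittins index policy with each index multiplied by a weight that the seller's first report fixes forever. Under a uniform prior, a seller with margin $\lambda$ who reports $s$ successes and $f$ failures gets weight $1-\lambda f/(s+1)$. The proof rests on a closed-form lower bound on the information rent in any truthful mechanism. For a finite horizon $T$, we find the exact optimum for one seller, and for two sellers when the outside option is worthless. In general we come within $O(\sqrt{KT\log T}+K)$ of it.

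### Keywords

Multi-armed bandit, Dynamic mechanism design, Private history, Revenue maximization, Gittins index

## 1. INTRODUCTION

A seller who brings a new item to a platform has often tried it elsewhere. Her history could save the platform much exploration, but she has her own reasons for choosing what to report. Liu, Cai and Zhang [16] modeled this as a multi-armed bandit with private histories (PH-MAB). They set the goal of maximizing the platform's revenue over truthful mechanisms consistent with $\epsilon$-greedy. They proposed a mechanism and measured its revenue in simulations.

We ask the question behind that goal. Over all selection rules and all payment rules, how much can the platform earn, and how should it explore?

For one round, Myerson's theory [17] gives the answer. For many rounds, the bandit auctions of [14, 19] rely on separating an agent's initial information from what she learns later. A private history is not separated in this way. It is a sample from the process that produces all later sales, so a seller who lies about it disagrees with the platform about every future outcome.

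### 1.1 Our approach

We keep the Beta–Bernoulli setting of [16]. As in their multi-round theorem, a seller cannot misreport the length of her history.

We make one change. It is observed in [16] that a fixed share of each sale goes directly to the seller. If the platform could verify every sale, it could charge this share back. Sellers would then be indifferent to everything, and the platform would take the whole surplus. We therefore let sellers conceal sales, for instance by completing them off the platform, and also let them invent sales. When the seller's share is one, this is the standard problem of selling impressions to advertisers who observe their own conversions.

A seller who has hidden one success is more optimistic than the platform. Her advantage in forecasting the next outcome shrinks as data accumulate. But the platform must also reward each later success, or she would hide that one too, and she expects to collect these rewards more often than the platform thinks. For Beta priors the two effects combine exactly. Her rent is at least a fixed multiple of the expected sales of the type she imitates.

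### 1.2 Our contributions

All results assume independent Beta priors, public history lengths and margins, and bounded payments.

1. We bound the utility difference between adjacent histories from both sides, in every truthful multi-round mechanism (Theorem 1). This bounds revenue by the value of a weighted bandit problem (Theorem 2).
2. We give entry fees and per-display prices that attain the least possible rent for every monotone selection rule (Theorem 3). This yields the revenue-maximizing payments for greedy with any number of sellers, and for $\epsilon$-greedy and Thompson sampling with two sellers.
3. Our main result is the optimal mechanism under geometric discounting (Theorem 4). It is optimal among all randomized Bayesian truthful, individually rational mechanisms. It is itself deterministic and ex post truthful, and it never pays a seller. No regularity condition on the Beta parameters is needed.
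4. For a finite horizon, we attain the revenue bound with one seller, or with two sellers and a worthless outside option. Otherwise we attain it up to $O(\sqrt{KT\log T}+K)$ (Theorem 5).

## 2. RELATED WORKS

Gittins [13] solved the discounted bandit problem. Bergemann and Välimäki [6] implemented efficient policies when agents learn privately. Truthful bandit mechanisms with private values and observed clicks are studied in [2, 3]. Braverman et al. [8] study arms that can withhold rewards, with guarantees up to sublinear terms.

The closest work is by Kakade, Lobel and Nazerzadeh [14]. They find the optimal bandit auction in *separable* environments. There the initial type is a real number that does not affect the evolution of experience, and it enters values additively or multiplicatively. They note that their method does not cover experience whose evolution depends on the initial type, which is our case. Their conclusion that monitoring sales adds no revenue is false in our model (Section 5.1). We borrow their architecture, in which a first report buys a parameter of an index policy. That idea goes back to the handicap auction of Eső and Szentes [12]. Our coupling argument is of the kind used in [2, 14].

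Pavan, Segal and Toikka [19] develop the first-order approach for continuous types. They solve bandit auctions with additively evolving values, including Gaussian learning. Courty and Li [9] and Deb [10] treat related problems in which a buyer learns her value. Rents from manipulating a principal's beliefs appear in DeMarzo and Sannikov [11].

Our types and outcomes are discrete, so the envelope theorem does not determine rents. With discrete initial types, later private information can earn additional rent [15]. Battaglini [4] solved the case of two Markov types. Battaglini and Lamba [5] showed that local incentive constraints are typically insufficient when there are more types and they are highly persistent. Our types are persistent and their number grows without bound, yet local downward constraints determine the optimum. To our knowledge, the optimal auction for the Beta–Bernoulli bandit with private histories was not previously known.

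## 3. MODEL

### 3.1 Setting of multi-armed bandit

Arm $k\in\{1,\dots,K\}$ belongs to seller $k$. The conversion rates $\theta_k\sim Beta(\alpha_k,\beta_k)$ are independent, with $\alpha_k,\beta_k>0$. Arm $0$ is an outside option with known reward $c\in[0,1]$. When $c=0$, selecting it means leaving the slot empty.

In round $t$ the platform selects an arm $a_t$. The reward $r_t$ is $c$ if $a_t=0$, and is a fresh Bernoulli$(\theta_{a_t})$ draw otherwise. Round $t$ has weight $\gamma_t$. In the *discounted* case, $\gamma_t=\delta^{t-1}$ with $0<\delta<1$. In the *finite-horizon* case, $\gamma_t=1$ for $t\le T$ and $\gamma_t=0$ afterwards.

### 3.2 PH-MAB model with self-reported sales

Seller $k$ has privately observed $n_k\ge0$ Bernoulli$(\theta_k)$ draws, of which $s_k$ were successes. Her posterior is $Beta(\alpha_k+s_k,\beta_k+n_k-s_k)$. Let $p_k$ be the distribution of $s_k$, and let $\mathbf s=(s_1,\dots,s_K)$.

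She also privately observes the outcome of each of her displays. A sale gives her a margin $\lambda_k\in(0,1]$, whether or not she reports it. The parameters $\alpha_k,\beta_k,n_k,\lambda_k$ are public.

DEFINITION 1. *A mechanism proceeds as follows.*

- *Before round 1, each seller reports $s'_k\in\{0,\dots,n_k\}$ and makes an entry payment.*
- *In each round the mechanism selects an arm. Its seller, if any, reports an outcome in $\{0,1\}$. Then each seller makes a payment.*

*Selections and payments are randomized functions of the reports so far. Payments may have either sign. They are bounded by a constant that may depend on the mechanism.*

Restricting attention to such direct reports is justified by the revelation principle [18].

A seller's utility is the expected discounted sum of her margins minus her payments. Suppose that everyone is truthful, and condition on $s_k=s$. We write $U_k(s)$ for her utility and $S_k(s)$ for her expected discounted number of sales. We write $M_k(s)$ for her expected discounted number of displays without a sale.

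DEFINITION 2. *IC: A mechanism is truthful if, when the others are truthful, no seller with any history can gain by any reporting strategy. It is ex post truthful if this holds even when she sees the others' histories and all past reports.*

Both are equilibrium notions. We do not claim dominant strategies.

DEFINITION 3. *IR: A mechanism is individually rational if $U_k(s)\ge0$ for all $k,s$. It is ex post IR if, under truthful play, each seller's expected remaining utility is nonnegative at entry and at the start of every round, given all histories and past reports.*

DEFINITION 4. *CONSISTENCY: A mechanism is consistent with a bandit algorithm if it selects arms as that algorithm does on the reported data.*

DEFINITION 5. *As in [16], the revenue of a truthful mechanism is the total reward minus the sellers' utilities:*
$$Rev=E\sum_t\gamma_tr_t-\sum_kE\,U_k(s_k).$$
*$OPT$ is the supremum of $Rev$ over truthful IR mechanisms.*

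## 4. OUR RESULT

### 4.1 Intuitions and characterizations

In a single round, one more success in the history is worth at least the resulting increase in expected margin. The first theorem gives the multi-round form of this fact.

THEOREM 1. *In every truthful mechanism, for every seller $k$ and every $s<n_k$,*
$$\frac{\lambda_kS_k(s)}{\alpha_k+s}\;\le\;U_k(s+1)-U_k(s)\;\le\;\frac{\lambda_kM_k(s+1)}{\beta_k+n_k-s-1}.\tag{1}$$
*The lower bound holds even if sellers can only report successes as failures.*

PROOF. Fix $k$ and $s$, drop the subscript $k$, and let the other sellers be truthful.

Let $h$ be a binary string of length $i$. Suppose the seller reports $s$, and then reports the entries of $h$ after her first $i$ displays. Define two quantities.

- $q(h)$ is the expectation of $\gamma_\tau$, where $\tau$ is the round of her $(i+1)$-th display. We set $\gamma_\tau=0$ if there is no such display.
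- $y(h)$ is the expected discounted sum of the payments she makes while exactly $i$ of her outcome reports are on record. For $i=0$ it includes the entry payment.

The mechanism sees only reports, and the other sellers' data are independent of hers. So $q$ and $y$ do not depend on her true data. Payments are bounded, so $q(h)$ and $y(h)$ decay exponentially in $|h|$, uniformly in $h$.

List in advance the true outcomes $z_1,z_2,\dots$ of her displays. Suppose she reports $s$ and then $z'_1,z'_2,\dots$, where $z'_i$ is a function of $z_1,\dots,z_i$. Her utility is
$$\sum_{i\ge0}E\big[\lambda z_{i+1}\,q(z'_1\cdots z'_i)-y(z'_1\cdots z'_i)\big].\tag{2}$$

For a string $h$, put
$$A=\alpha+s+\#\{\text{ones in }h\},\quad B=\beta+n-s+\#\{\text{zeros in }h\},\quad L=A+B.$$
Since $s<n$, we have $B>1$. Consider the expected sum of the terms $i\ge|h|$ of (2), when $h$ is on record and all later outcomes are reported truthfully. Call it $V(h)$ if her true posterior is $Beta(A,B)$, and $W(h)$ if it is $Beta(A+1,B-1)$. Then
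$$V(h)=\lambda\tfrac ALq(h)-y(h)+\tfrac ALV(h1)+\tfrac BLV(h0),\tag{3}$$
$$W(h)=\lambda\tfrac{A+1}Lq(h)-y(h)+\tfrac{A+1}LW(h1)+\tfrac{B-1}LW(h0).\tag{4}$$

We use two kinds of deviation. A seller with history $s+1$ can report $s$ and be truthful afterwards. Hence
$$U(s+1)\ge W(\emptyset),\qquad U(s)=V(\emptyset).\tag{5}$$
A seller with history $s$ can be truthful with one exception: if her outcomes begin with $h1$, she reports the last of these as $0$. The list of outcomes begins with $h1$ with positive probability. Her posterior is then $Beta(A+1,B)$, while the record $h0$ corresponds to $Beta(A,B+1)$. The earlier terms of (2) are unchanged, so
$$V(h1)\ge W(h0).\tag{6}$$

Let $D=W-V$. Subtracting (3) from (4) gives
$$L\,D(h)=\lambda q(h)+(A+1)D(h1)+B\,D(h0)+\big[V(h1)-W(h0)\big].$$
Define $Z(h)=A\,D(h)$, with $A$ evaluated at $h$. Thus $Z(h1)=(A+1)D(h1)$ and $Z(h0)=A\,D(h0)$. Multiplying the last identity by $A/L$ and using (6), we obtain
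$$Z(h)\ge\lambda\tfrac ALq(h)+\tfrac ALZ(h1)+\tfrac BLZ(h0).\tag{7}$$
The coefficients $A/L$ and $B/L$ are the outcome probabilities of a truthful seller with history $s$. Iterating (7) therefore gives, for every $m$,
$$Z(\emptyset)\ge\lambda\sum_{i<m}E\big[z_{i+1}q(z_1\cdots z_i)\mid s\big]+E\big[Z(z_1\cdots z_m)\mid s\big].$$
The last term tends to zero, because $A$ grows linearly and $D$ decays exponentially. So $(\alpha+s)D(\emptyset)\ge\lambda S(s)$, and (5) gives the lower bound.

For the upper bound, write $\lambda zq=\lambda q-\lambda(1-z)q$ in (2) and absorb $\lambda q$ into $y$. The seller now has margin $-\lambda$ on each failure. The argument above did not use the sign of $\lambda$. Applying it with successes and failures exchanged gives
$$U(s)-U(s+1)\ge-\lambda M(s+1)/(\beta+n-s-1).\qquad\square$$

Define the *weight* of seller $k$ by
$$w_k(s)=1-\lambda_k\rho_k(s),\qquad\rho_k(s)=\frac{\Pr[s_k>s]}{(\alpha_k+s)\,p_k(s)}.\tag{8}$$
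For the prior $Beta(1,1)$ used in [16], $p_k$ is uniform, and
$$w_k(s)=1-\lambda_k\frac{n_k-s}{s+1}.$$

We abbreviate $w_k(s_k)$ to $w_k$ and put $w_0=1$. The *weighted problem* at $\mathbf s$ is the ordinary Bayesian bandit problem of maximizing $E[\sum_t\gamma_tw_{a_t}r_t\mid\mathbf s]$ when histories and outcomes are public. Let $\Phi(\mathbf s)$ be its value.

THEOREM 2. *Every truthful IR mechanism satisfies*
$$Rev\;\le\;E\sum_t\gamma_tw_{a_t}r_t\;\le\;E\,\Phi(\mathbf s).\tag{9}$$
*The first inequality is an equality if, for all $k$ and $s$,*
$$U_k(s)=\lambda_k\sum_{u<s}\frac{S_k(u)}{\alpha_k+u}.\tag{10}$$

PROOF. By Theorem 1 and $U_k(0)\ge0$, the left side of (10) is at least the right side. Averaging over $s$,
$$E\,U_k(s_k)\ge\lambda_k\sum_u\frac{\Pr[s_k>u]\,S_k(u)}{\alpha_k+u}=E\big[(1-w_k)S_k(s_k)\big].$$
Substituting in Definition 5 gives the first inequality and the equality case. Given $\mathbf s$, the selections under truthful play form a policy for the weighted problem. This gives the second inequality. □

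LEMMA 1. *For all $\alpha_k,\beta_k>0$, the weight $w_k(s)$ is nondecreasing in $s$.*

PROOF. Drop $k$. For $s<n$, put $b(s)=(n-s)/(\beta+n-s-1)$. The Beta-binomial distribution satisfies $p(s+1)/p(s)=b(s)(\alpha+s)/(s+1)$. Hence $\rho(n)=0$ and
$$\rho(s)=b(s)\Big[\frac1{s+1}+\Big(1+\frac\alpha{s+1}\Big)\rho(s+1)\Big].$$
If $\beta\le1$, then $b(s)\ge1$, so $\rho(s)\ge\rho(s+1)$. If $\beta>1$, then $b(s)$ and $1/(s+1)$ both decrease in $s$. In that case $\rho(s+1)\ge\rho(s+2)$ implies $\rho(s)\ge\rho(s+1)$. Backward induction from $\rho(n-1)\ge\rho(n)$ finishes the proof. □

### 4.2 A class of truthful mechanisms

Theorem 2 used only deviations with a single lie. A seller can also lie repeatedly, or lie now and repair the record later. We construct payments that satisfy (10) and deter all such strategies.

A *state* gives, for each seller, her number of displays $d_k$ and her *count* $j_k\in\{0,\dots,n_k+d_k\}$. The count is her total number of successes, history included. A *rule* is a deterministic map from the initial reports $\mathbf s'$, the round and the state to an arm. It is defined on all states, including those that cannot be reached from $\mathbf s'$.

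Fix a seller $k$. We show only her count $j$ in the notation, and suppress $\mathbf s'$ and the rest of the state. Let $X_t(j)$ be her expected sales from round $t$ on, weighted by $\gamma_t,\gamma_{t+1},\dots$, when the state is the true one and the rule is run on true outcomes. Let $X^a_t(j)$ be the same quantity when arm $a$ is forced in round $t$.

DEFINITION 6. *A rule is monotone if the following hold for every seller $k$, all initial reports, every round and every value of the rest of the state.*

- *(M1) There are a threshold $j^*\in\{0,\dots,n_k+d_k+1\}$ and an arm $\ell\ne k$ such that the rule selects $k$ when $j\ge j^*$ and selects $\ell$ when $j<j^*$.*
- *(M2) If $0<j^*\le n_k+d_k$, then $X_t^k(j)\ge X_t^\ell(j)$ for all $j$.*
- *(M3) With the state in round 1 held fixed, $X_1(j)$ is nondecreasing in the report $s'_k$.*

Write $\alpha,\lambda$ for $\alpha_k,\lambda_k$, and put $L=\alpha_k+\beta_k+n_k+d_k$. Define
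$$J_t(j)=\lambda\sum_{u<j}\frac{X_t(u)}{\alpha+u},\qquad Q_t^a(j)=\lambda\gamma_t\frac{\alpha+j}L\mathbf 1\{a=k\}+E\big[J_{t+1}\mid j,a\big].\tag{11}$$
Here $J_{t+1}$ is evaluated at the random state that follows a display of arm $a$. With the other sellers' initial reports fixed, write $X(s',u)$ for $X_1(u)$ under the report $s'_k=s'$.

MECHANISM 1. *Arm selection: run a given monotone rule on the recorded state, starting from $j_k=s'_k$ and $d_k=0$.*

*Payments: a seller who reports $s'$ pays the entry fee*
$$F(s')=\lambda\sum_{u<s'}\frac{X(s',u)-X(u,u)}{\alpha+u}.\tag{12}$$
*In round $t$, only the selected seller pays. She pays $\pi_t/\gamma_t$, where*
$$\pi_t=Q^k_t(j^*)-J_t(j^*).\tag{13}$$

The price does not depend on her recorded count. When $j^*>0$, it makes the lowest winning count indifferent to being displayed.

THEOREM 3. *For every monotone rule, Mechanism 1 is ex post truthful and ex post IR, and its payments are nonnegative. Its revenue is $E\sum_t\gamma_tw_{a_t}r_t$. No truthful IR mechanism consistent with the same rule earns more.*

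PROOF. Fix $k$ and let the others be truthful. Put $\Gamma_t=\sum_{\tau\ge t}\gamma_\tau$. Since $X_t(u)\le\Gamma_t(\alpha+u)/L$, we have $0\le J_t\le\lambda\Gamma_t$. So the payments are bounded and $J_t\to0$ uniformly.

**Step 1: differences of $Q$.** We claim that for every arm $a$ and every $j<n_k+d_k$,
$$Q^a_t(j+1)-Q^a_t(j)=\frac{\lambda X^a_t(j)}{\alpha+j}.\tag{14}$$
If $a\ne k$, her count stays fixed and the rest of the state moves independently of it. Then (14) follows from the definition of $J_{t+1}$.

If $a=k$, put $A=\alpha+j$ and $B=L-A$. Evaluating round $t+1$ at $d_k+1$ displays, the left side of (14) equals
$$\begin{aligned}&\frac{\lambda\gamma_t}L+\frac{A+1}L\big[J_{t+1}(j+2)-J_{t+1}(j+1)\big]+\frac BL\big[J_{t+1}(j+1)-J_{t+1}(j)\big]\\&\qquad=\frac\lambda A\Big[\frac AL\gamma_t+\frac ALX_{t+1}(j+1)+\frac BLX_{t+1}(j)\Big]=\frac{\lambda X_t^k(j)}A.\end{aligned}$$

**Step 2: one round.** We have $Q^\ell_t(0)=0=J_t(0)$. Also $X_t(u)=X^\ell_t(u)$ for $u<j^*$, and $X_t(u)=X^k_t(u)$ for $u\ge j^*$. Summing (14) gives, for counts $j$,
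$$J_t(j)=Q_t^\ell(j)\quad(j\le j^*),\qquad J_t(j)=Q_t^k(j)-\pi_t\quad(j\ge j^*).\tag{15}$$

Suppose $0<j^*\le n_k+d_k$. By (14) and (M2), the function $v=Q^k_t-Q^\ell_t$ is nondecreasing. By (15), $\pi_t=v(j^*)$. Therefore
$$J_t(j)=\max\{Q^\ell_t(j),\;Q^k_t(j)-\pi_t\}\quad\text{for all }j.\tag{16}$$
Moreover $\pi_t\ge v(0)=Q^k_t(0)\ge0$. For the two extreme values of $j^*$, her recorded count does not affect the round at all. If she is then selected, she pays $\pi_t=Q^k_t(0)\ge0$ in present value.

**Step 3: all rounds.** Let her use any strategy, and let $j$ be her *true* count in round $t$. By (M1), her recorded count determines only whether the round goes to $\ell$, or to her at price $\pi_t$.

By Step 2, her expected discounted payoff in round $t$, plus the expectation of $J_{t+1}$ at the next true state, is at most $J_t(j)$. Equality holds if her record is correct. Summing over rounds, her remaining utility is at most $J_t(j)$. It equals $J_t(j)\ge0$ if her record is correct and she stays truthful.

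**Step 4: the first report.** Put $\bar U(s)=\lambda\sum_{u<s}X(u,u)/(\alpha+u)\ge0$. By Step 3 and (12), a truthful seller with history $s$ obtains $\bar U(s)$. If she reports $s'<s$, she obtains at most
$$\bar U(s')+\lambda\sum_{s'\le u<s}\frac{X(s',u)}{\alpha+u}\le\bar U(s),$$
because $X(s',u)\le X(u,u)$ in this range by (M3). If she reports $s'>s$, she obtains at most
$$\bar U(s')-\lambda\sum_{s\le u<s'}\frac{X(s',u)}{\alpha+u}\le\bar U(s),$$
because now $X(s',u)\ge X(u,u)$. The same comparison shows $F\ge0$.

All these bounds are conditional on the others' histories and past reports. So the mechanism is ex post truthful and ex post IR. Averaging $\bar U$ over the others' histories gives (10), and Theorem 2 gives the revenue claims. □

LEMMA 2. *The following rules are monotone.*

*(a) Index rules. Each seller has an index $I_k(s'_k,j_k,d_k)$ that is nondecreasing in $s'_k$ and $j_k$. Arm $0$ has a constant index. The largest index wins, and ties go to the smallest label.*

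*(b) Rules with only two available arms (two sellers, or one seller and arm $0$), in which raising a seller's count or initial report never takes the round away from her.*

PROOF. (M1) is immediate. In (a), $\ell$ is the best arm other than $k$.

For (M2) and (M3), fix the starting state and list in advance the outcomes of every seller's future displays. The rounds not given to $k$ go to the other arms in an order that does not depend on $k$. In (a) it is the order the rule would produce without $k$, and in (b) there is only one other arm. So the state in any round is determined by the number of displays $k$ has received. This remains true if the first round is forced to $k$ or to $\ell$.

Compare two runs. For (M2), the first run starts with $k$ and the second with $\ell$. For (M3), the first run uses the higher initial report. We claim that the first run has always given $k$ at least as many displays. If it is strictly ahead, one round cannot put it behind. If the runs are level, their states coincide, so the first selects $k$ whenever the second does.

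Thus each display of $k$ comes no later in the first run, and it has the same outcome. Since $\gamma_t$ is nonincreasing, her discounted sales are at least as large. □

COROLLARY 1. *Mechanism 1 maximizes revenue among truthful IR mechanisms consistent with greedy, for any $K$. For $K=2$ the same holds for $\epsilon$-greedy and for Thompson sampling, when their randomness is drawn in advance.*

PROOF. Greedy is an index rule. For the other two algorithms, the probability of selecting seller 1 is nondecreasing in $j_1$ and nonincreasing in $j_2$. Draw independent uniform variables $\xi_t$ in advance, and select seller 1 when $\xi_t$ is below that probability. Each realization is a rule of type (b). Apply Theorem 3 to each realization and average. The first inequality of (9) is then an equality. □

### 4.3 The optimal mechanism

Consider the discounted case. The Gittins index of a Bernoulli arm with posterior $Beta(A,B)$ and future outcomes $z_1,z_2,\dots$ is
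$$G(A,B)=\sup_{\tau\ge1}\frac{E\sum_{i=1}^\tau\delta^{i-1}z_i}{E\sum_{i=1}^\tau\delta^{i-1}},$$
where $\tau$ ranges over stopping times. We use the index theorem [13]: for independent arms with bounded rewards and geometric discounting, always selecting an arm of largest index is optimal. Write $x^+=\max(x,0)$.

MECHANISM 2. *Arm selection: arm $0$ has index $c$, and seller $k$ has index*
$$I_k=w_k(s'_k)^+\;G(\alpha_k+j_k,\;\beta_k+n_k+d_k-j_k).\tag{17}$$
*The largest index wins, and ties go to the smallest label.*

*Payments: those of Mechanism 1.*

THEOREM 4. *In the discounted case, for any $K$, any Beta priors and any public history lengths,*
$$OPT=E\,\Phi(\mathbf s).$$
*Mechanism 2 attains this revenue. It is ex post truthful and ex post IR, and its payments are nonnegative. In every optimal mechanism, the selections solve the weighted problem at every $\mathbf s$.*

PROOF. We first check that the Gittins index is nondecreasing in the count when the number of observations is fixed. Charge $g$ per display, and consider the optimal stopping problem with rewards $z_i-g$. The expected immediate reward increases with the count. The next count from $j+1$ is never below the next count from $j$. By value iteration the optimal value is nondecreasing in the count, and so is the optimal value when at least one display is required. The index is the supremum of the charges $g$ for which the latter value is nonnegative, so it is nondecreasing too.

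Together with Lemma 1, this shows that (17) is an index rule in the sense of Lemma 2(a). Theorem 3 gives the incentive properties and the revenue $E\sum_t\gamma_tw_{a_t}r_t$.

In the weighted problem, a seller with $w_k\le0$ is never needed. Her displays can be replaced by arm $0$, with her outcomes simulated. Mechanism 2 never selects such a seller. Every other seller has Gittins index $w_kG$ in the weighted problem, and arm $0$ has index $c$. By the index theorem, Mechanism 2 solves the weighted problem. Its revenue is therefore $E\,\Phi(\mathbf s)$, which is optimal by Theorem 2.

Every optimal mechanism must make the second inequality of (9) an equality. Each $\mathbf s$ has positive probability, so the last claim follows. □

The upper bound used only concealment. The optimal revenue of truthful mechanisms is therefore unchanged if the platform can detect every invented sale.

The same proof also gives the trade-off between reward and revenue. For $\kappa\in[0,1]$, the objective $(1-\kappa)E\sum_t\gamma_tr_t+\kappa\,Rev$ is maximized by Mechanism 2 with the weights $1-\kappa\lambda_k\rho_k$.

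### 4.4 Finite horizon

THEOREM 5. *Consider a finite horizon $T$.*

*(a) If $K=1$, or if $K=2$ and $c=0$, then $OPT=E\,\Phi(\mathbf s)$. Mechanism 1 attains it with a suitable monotone rule.*

*(b) For any $K$ and $c$, Mechanism 1 with a weighted UCB rule has revenue at least $OPT-4\sqrt{KT\ln T}-3K$.*

PROOF. (a) Given the initial reports, replace each seller of nonpositive weight by arm $0$. If two sellers have positive weight and $c=0$, arm $0$ is not needed, since one can display a seller instead and ignore the outcome. So the weighted problem needs at most two arms. If only arm $0$ remains, always select it. Otherwise call the two arms $e$ and $e'$.

With $m$ rounds left, let $\Delta_m$ be the optimal value when starting with $e$, minus the optimal value when starting with $e'$. Then $\Delta_1$ is the difference of the weighted posterior means. Displaying $e$ and then $e'$ has the same value as displaying them in the other order. This gives Berry's recursion [7]:
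$$\Delta_m=E_e\big[(\Delta_{m-1})^+\big]-E_{e'}\big[(-\Delta_{m-1})^+\big],$$
where $E_a$ averages over one display of arm $a$. The next count from $j+1$ is never below the next count from $j$. So, by induction, $\Delta_m$ is nondecreasing in the count and weight of $e$, and nonincreasing in those of $e'$.

Select $e$ exactly when $\Delta_m\ge0$. This rule solves the weighted problem and ignores the counts of replaced sellers. The proof of Lemma 2(b) gives (M1) and (M2). For (M3), compare two reports of a seller. If the lower one has nonpositive weight, it gives her no sales. Otherwise both reports leave the same two arms, and Lemma 1 and the same proof apply. Theorems 2 and 3 finish the argument.

(b) We adapt the usual UCB analysis [1]. Give arm $0$ the index $c$. With $m_k=n_k+d_k$, give seller $k$ the index
$$w_k(s'_k)^+\min\Big\{1,\;\frac{j_k}{m_k}+\sqrt{\frac{\ln T}{m_k}}\Big\},$$
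where the minimum is $1$ if $m_k=0$. By Lemmas 1 and 2 and Theorem 3, the revenue is $E\sum_tw_{a_t}\theta_{a_t}$, with $\theta_0=c$. By Theorem 2, $OPT\le T\,E\max_aw_a\theta_a$. Only arms of positive weight are selected, so the loss $\max_aw_a\theta_a-w_{a_t}\theta_{a_t}$ is at most $1$ in every round.

By Hoeffding's inequality, with probability at least $1-2K/T$, every empirical mean used is within $\sqrt{\ln T/m_k}$ of $\theta_k$. The complementary event costs at most $2K$ in expectation. On the good event every arm's index is at least $w_a\theta_a$. A display of arm $0$ then loses nothing, and a display of a seller with $d_k\ge1$ loses at most $2\sqrt{\ln T/d_k}$. If seller $k$ is displayed $N_k$ times, the total loss is at most
$$K+4\sum_k\sqrt{N_k\ln T}\le K+4\sqrt{KT\ln T}.\qquad\square$$

## 5. EXAMPLES

### 5.1 An example of the optimal mechanism

Take one seller with a uniform prior, $n=1$, $\lambda=1/2$, $c=1/6$ and $T=2$. The weights are $w(0)=1/2$ and $w(1)=1$. Theorem 5(a) gives the menu in Table 1.

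**Table 1: An optimal menu**

| Report | Entry fee | Round 1 | Round 2 | Utility |
|---|---|---|---|---|
| $s'=0$ | $0$ | displayed at price $1/6$ | displayed at price $1/4$, only after a reported sale | $0$ |
| $s'=1$ | $1/12$ | displayed at price $5/24$ | displayed at price $1/8$ | $1/4$ |

The seller with $s=0$ has expected sales $1/2$. The utility of the seller with $s=1$ is $\lambda S(0)=1/4$, as (10) requires. The revenue is $61/72$. Always displaying the item earns at most $60/72$, and so does excluding the seller with $s=0$.

If sales could not be concealed or invented, the platform could earn the full surplus of $1$. Monitoring therefore has value here, unlike in the separable environments of [14].

### 5.2 Do private histories help the platform?

They can help when the horizon is short. Take two sellers with uniform priors, a common margin $\lambda$, $c=0$ and $T=1$. Without histories the optimal revenue is $1/2$. With histories of length one it is $1/2+(1-\lambda)/12$. For a patient platform the comparison is reversed.

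COROLLARY 2. *Suppose $c<1$ and $n_k\ge1$ for some $k$. For all $\delta$ close enough to $1$, the optimal revenue is strictly smaller than it would be if no seller had a history.*

PROOF. As $\delta\to1$, we have $(1-\delta)E\,\Phi(\mathbf s)\to E\max_aw_a\theta_a$, where $\theta_0=c$. Indeed, this limit is an upper bound. It is approached by displaying every seller $m$ times and then keeping the arm with the best weighted posterior mean, letting first $\delta\to1$ and then $m\to\infty$.

Without histories all weights equal $1$. With histories all weights are at most $1$, and $w_k(0)<1$. With positive probability, $s_k=0$ and $\theta_k$ is the unique largest mean. So the limit is strictly smaller with histories, and Theorem 4 gives the claim. □

## 6. FUTURE WORK

Three cases remain open. If the length of a history is also private, types are two-dimensional. Then $E\,\Phi$ is still an upper bound, but we have not shown that any mechanism attains it. For priors other than Beta, the cancellation that leads to (7) need not occur, and the optimal distortion may depend on the order of outcomes. Finally, for a finite horizon with three or more useful arms, we do not know whether the bound of Theorem 2 can be attained exactly.
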